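# Translated Shapes, Augmented Perceptrons, and Abelian Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A shape of unknown location can be learned by adapting the location directly, or by a perceptron whose input is augmented with nonlinear features. This paper asks for which shapes in $\mathbb R^r$, $r\ge2$, finitely many features suffice. The features may be arbitrary and may be chosen anew for each finite sample, so the question is whether the translates of the shape have bounded sign-rank. We prove that if they do, then a dense open subset of the $C^2$ part of the boundary is cut out by abelian functions, that is, by rational functions on commutative algebraic groups. Conversely, one finite feature vector handles all translates of a compact shape whose boundary is everywhere a nonsingular zero set of such functions. In the plane, unions of $n$ translates of such a shape need only polynomially many features on any finite sample. As examples, the planar $\ell_\alpha$ disk has bounded sign-rank exactly when $\alpha$ is rational, and a thresholded sum of two equal isotropic Gaussian kernels with distinct centers has unbounded sign-rank. The lower bounds are qualitative.**

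## I. Introduction

The adaptive covering algorithms of Bucklew and Sethares [7] learn a target region by moving copies of a primitive shape. An older approach [21] maps each sample point $p$ to an augmented input $u(p)\in\mathbb R^k$ and trains a perceptron on $u(p)$. The constraints on its weights are linear, so the perceptron has no local minima. The argument in [7] for moving shapes instead is that the augmented input may have to be very large, as Minsky and Papert [17] showed for particular kinds of features. This leaves a basic question:

> For which shapes does *some* finite augmented input, however cleverly designed, allow a perceptron to recognize the shape in every location?

The familiar examples are ellipses and other regions defined by one polynomial inequality. The theory of shiftable filters [20] suggests a larger class, since the finite-dimensional translation invariant spaces of continuous functions consist of exponential polynomials [2]. A perceptron, however, only has to reproduce signs, and its features need not be continuous or translation invariant.

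We show that the right class is larger still, and classical. A $C^2$ piece of boundary can be handled somewhere by finitely many features if and only if it is somewhere the zero set of an *abelian function*. Polynomials and exponentials are degenerate members of this class, and elliptic functions are typical ones. Thus a bound on the dimension needed for finite samples forces both analyticity and an algebraic group law.

The smallest number of features is known as the sign-rank, or dimension complexity. Counting shows that it is large for most classes of small VC dimension [1], [3], but says nothing about a given shape. For explicit classes, the standard lower bounds are VC dimension, Forster's method [11], and the size of monochromatic rectangles. Hatami *et al.* [14] showed that all three remain bounded when large monochromatic rectangles exist. Such rectangles exist for every shape defined by polynomials and real exponentials [9], [24], including both of our negative examples. Recent work gives a topological method [12] and exponential lower bounds for intersections of half-spaces in growing dimension [8]. It also gives unexpected constant upper bounds [13]. To our knowledge, none of these works characterizes the shapes whose translates have bounded sign-rank.

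Some of our steps have classical models. The passage from weak regularity to smoothness follows the pattern of the regularity theory of functional equations [15]. The passage from an addition law to a group goes back to Weierstrass and Painlevé [18], and we use it in the form given by Weil [23]. Addition laws written as quotients of inner products are studied in [6]. The conclusion is similar in spirit to the theorem of Elekes and Szabó [10], whose hypothesis, unlike ours, is algebraic from the start.

Section II describes three ways of building features. Section III states the results, Section IV applies them to specific shapes, and Section V lists what remains open.

## II. Candidate Feature Generation

Fix a closed set $K\subset\mathbb R^r$, $r\ge2$. For a point $p$ and a location $s$, define the label

$$y(p,s)=\begin{cases}+1,&p-s\in\operatorname{int}K,\\ 0,&p-s\in\partial K,\\ -1,&p-s\notin K.\end{cases}$$

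We seek features $u(p)$ and weights $v(s)$ in $\mathbb R^k$ such that

$$y(p,s)\,\langle u(p),v(s)\rangle>0\quad\text{whenever }y(p,s)\ne0. \tag{1}$$

The *sign-rank* of the labels on $P\times S$ is the least $k$ for which (1) can be solved on every finite subset of $P\times S$. It is infinite if there is no such $k$. Write $D(K)$ for the sign-rank on $\mathbb R^r\times\mathbb R^r$.

The first construction applies when the label is the sign of $h(p-s)$ for an exponential polynomial $h$. Then $h(p-s)$ is itself a finite sum of products $u_i(p)v_i(s)$.

The second uses the fact that positive denominators do not affect signs. For the Jacobi functions of modulus $0<\kappa<1$,

$$\operatorname{cn}(p-s)=\frac{\operatorname{cn}p\,\operatorname{cn}s+\operatorname{sn}p\,\operatorname{dn}p\,\operatorname{sn}s\,\operatorname{dn}s}{1-\kappa^2\operatorname{sn}^2p\,\operatorname{sn}^2s}.$$

Such formulas come from group laws. Let $G$ be a connected commutative complex algebraic group, let $\lambda:\mathbb C^r\to G$ be a holomorphic homomorphism, and let $\phi$ be a regular function on a Zariski open set $U\subset G$. We call

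$$h(x)=\operatorname{Re}\phi(\lambda(x)),\qquad x\in\mathbb R^r\cap\lambda^{-1}(U), \tag{2}$$

an *abelian function*. The dimension of $G$ is unrestricted. Products of copies of $\mathbb C$ and $\mathbb C^*$ give quotients of exponential polynomials, and abelian varieties give quotients of theta functions. Abelian functions are real-analytic, and their translates and partial derivatives are again abelian.

The third construction switches between formulas. Suppose each target comes with cuts $a_1<\dots<a_{m-1}$ in the first coordinate. Suppose that on the $j$th slab its label is the sign of some $f_j$ in a fixed function space $V$. Form

$$\sum_{j=0}^{m-1}f_j(p)\exp\Big(\Lambda\sum_{i=1}^{j}(p_1-a_i)\Big). \tag{3}$$

Take finitely many targets, and a finite sample avoiding their cuts. For large $\Lambda$, the $j$th term dominates on the $j$th slab, so $m\dim V$ features suffice. This can be repeated in another coordinate. Dominating terms are a standard device, and are used for other tests in [13], [14].

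## III. Local and Global Linearizability Analysis

Consider the following properties of a point $x\in\partial K$.

A1) Near $x$, the label $y(\cdot,0)$ is the sign of a $C^2$ function with nonzero gradient.

A2) Near $x$, the label $y(\cdot,0)$ is the sign of an abelian function with nonzero gradient.

A3) The labels have finite sign-rank on $P\times S$, for some neighborhoods $P$ of $x$ and $S$ of $0$.

We call $x$ a *$C^2$ point*, an *abelian point*, or a *linearizable point*, respectively. Each property is open in $\partial K$.

*Theorem 1:* Every abelian point is linearizable. Conversely, every neighborhood of a linearizable $C^2$ point contains an abelian point.

*Theorem 2:*

a) If $D(K)<\infty$, the abelian points form a dense open subset of the $C^2$ points.

b) If $K$ is compact and all its boundary points are abelian, then $D(K)<\infty$. Moreover, a single pair of Borel maps $u,v:\mathbb R^r\to\mathbb R^k$ satisfies (1) for all $p$ and $s$.

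The proofs are given in the Appendix.

*Remarks*

1) Part a) assumes nothing about the features, which may change with the sample. Part b) supplies one fixed feature map. Part a) also applies to any family of targets that contains the translates of $K$.

2) Suppose $D(K)=\infty$, and fix any $u:\mathbb R^r\to\mathbb R^k$. Some translate is then not linearly separable on some finite sample. Hence $0$ is a convex combination of at most $k+1$ of the vectors $y(p,s)u(p)$ with $y\neq0$. Under the corresponding sampling distribution, every feature is uncorrelated with the label, in the sense that $E[yu]=0$. The optimal linear filter in mean square then outputs zero.

3) Near an abelian point, $\partial K$ lies in a set $\hat Z=\lambda^{-1}(Z)$, where $\lambda$ has Zariski dense image and $Z\subsetneq G$ is Zariski closed. To see this, remove the real part in (2) by passing to $G\times\bar G$, and replace that group by the Zariski closure of the image. The set $\hat Z$ is a proper closed analytic subset of $\mathbb C^r$, so it contains every analytic continuation of the boundary piece. By passing to a product group, the union of two such sets is another.

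4) There is a finite-dimensional space $V$ of holomorphic functions on a ball about $0$ such that, in this ball, every translate of $\hat Z$ lies in the zero set of a nonzero member of $V$. Indeed, let $U_0$ be an affine neighborhood of the identity, and cover $G$ by finitely many affine sets $U_j$. The condition $g+g'\in Z$ on $U_0\times U_j$ is defined by finitely many regular functions. Each is a finite sum of products, and for each $g'$ one of them is nonzero in $g$.

In the plane, one linearizable shape gives a linearization of the whole covering problem.

*Corollary 1:* Let $K\subset\mathbb R^2$ satisfy the hypothesis of Theorem 2b). The unions of $n$ translates of $K$ have sign-rank at most $Cn^C$, where $C$ depends only on $K$. Points on the boundary of one of the $n$ translates are left unlabeled.

## IV. Examples and Applications

### A. An Elliptic Oval

Let $K$ be the component containing $0$ of $\{\operatorname{cn}x_1+\operatorname{cn}x_2\ge c\}$, where $1<c<2$. It is compact, and the gradient does not vanish on its boundary. Thus $D(K)<\infty$.

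No shiftable filter produces this shape. A boundary arc projects into an irreducible algebraic curve in $(\mathbb C/L)^2$, where $L$ is the period lattice. The arc is not straight, so the Jacobian of the normalized curve maps onto $(\mathbb C/L)^2$. Continuation along loops therefore translates the arc by a subgroup of finite index in $L^2$.

An exponential polynomial vanishing on the arc thus vanishes on a translated lattice in $x_2$, for each $x_1$ in an interval. A nonzero entire function of exponential type has only $O(R)$ zeros in a disk of radius $R$. The exponential polynomial must therefore be zero.

### B. The $\ell_\alpha$ Disk

Let $K=\{|x_1|^\alpha+|x_2|^\alpha\le1\}$, $\alpha>0$. *Then $D(K)<\infty$ if and only if $\alpha$ is rational.*

If $\alpha=a/b$, the product

$$\prod_{\zeta^b=\eta^b=1}(1-\zeta x_1^\alpha-\eta x_2^\alpha)$$

is a nonzero real polynomial in $x_1^a,x_2^a$. Consider it on $(0,1)^2$. The factors with $(\zeta,\eta)$ nonreal occur in conjugate pairs. The remaining factors, apart from $1-x_1^\alpha-x_2^\alpha$, are positive. So the product has the correct sign wherever it is nonzero. Treat the other quadrants by reflection, and apply (3) with cuts at $p_i-s_i\in\{-1,0,1\}$. A finite sample can be moved off the cuts and zero sets without changing any nonzero label.

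Now let $\alpha$ be irrational and suppose $D(K)<\infty$. By Theorem 2a) and Remark 3, some $\hat Z$ contains

$$\big(e^t,(1-e^{\alpha t})^{1/\alpha}\big)\quad\text{for all }\operatorname{Re}t<0.$$

For $0<x_1<1$, the values $t=\log x_1+2\pi in$ give a bounded infinite subset of the line $\{x_1\}\times\mathbb C$. Hence $\hat Z$ contains all these lines and equals $\mathbb C^2$, a contradiction. By restriction to a coordinate plane, the negative result holds for $\ell_\alpha$ balls in every dimension $r\ge2$.

### C. Gaussian Kernels

Thresholding one of the Gaussian kernels used in [7] gives an ellipse. For two kernels, take

$$K=\{x\in\mathbb R^2: e^{-|x-a|^2}+e^{-|x+a|^2}\ge c\},\qquad a=(a_1,0)\ne0,$$

with $c$ strictly between $0$ and the maximum of the sum. *Then $D(K)=\infty$.*

The boundary is $x_2^2=q(x_1)$, where $q(x_1)=\log\cosh(2a_1x_1)-x_1^2+\text{const}$. If $D(K)<\infty$, an arc near some $(x_1^0,x_2^0)$ with $x_2^0>0$ lies in a set $\hat Z$. By Remark 3 we may take $\hat Z$ symmetric in $x_2$. Continuing around a zero of the hyperbolic cosine shows that $\hat Z$ contains the graphs $x_2=\sqrt{q(x_1)+2\pi im}$, $m\ge0$, over a small disk about $x_1^0$.

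Translate $\hat Z$ by $-(x_1^0,\sqrt{2\pi in})$, and take a function of norm one in $V$ vanishing on this translate. As $n\to\infty$, a subsequence converges to a nonzero $g\in V$. Choosing $m=n+\lfloor t\sqrt n\rfloor$ shows that $g(z,t\sqrt{2\pi i}/2)=0$ for all small $z\in\mathbb C$ and $t\in\mathbb R$. Thus $g=0$, a contradiction.

## V. Conclusion

The choice between moving a shape and augmenting the input of a perceptron depends on the function theory of the boundary. For compact planar shapes with everywhere abelian boundary, covering by $n$ translates has a linear formulation of polynomial size on every finite sample. If some open $C^2$ piece of the boundary has no abelian point, no finite augmentation handles even one translate of unknown location.

Three questions remain. First, the two parts of Theorem 2 differ by a nowhere dense set of boundary points, and we do not determine which singularities are allowed there. Second, the necessary condition says nothing where the boundary is rougher than $C^2$. Third, the proof uses compactness and gives no rate at which the sign-rank grows with the sample size.

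## Appendix

Open sets are understood to be nonempty. We use Baire's theorem and the Kuratowski–Ulam theorem [16]. The latter says that a meager subset of a product of manifolds has meager sections over a comeager set.

We also use standard facts about real closed fields [5]. A finite system of polynomial equations and inequalities with integer coefficients that is solvable in an ordered field is solvable in $\mathbb R$. The convex subrings of a real closed field are valuation rings, are ordered by inclusion, and have real closed residue fields.

The Euclidean norm is $|\cdot|$, and a vector is *normalized* if its maximum norm is $1$. A subspace $U$ is identified with its orthogonal projection $\pi_U$. A continuous family of subspaces always has constant dimension.

Lemmas 1–8 concern a linearizable $C^2$ point. Near it, write the boundary as a graph $\Sigma=\{x_r=g(x')\}$. If the Hessian of $g$ vanishes identically, the point is abelian. Otherwise, move to a nearby point, rotate the $x'$ coordinates, and shrink the graph neighborhood so that $\partial_1^2g\ne0$. The normal is then nowhere locally constant, and

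$$(\sigma,\sigma')\mapsto\sigma-\sigma'\ \text{ is a submersion on a dense open subset of }\Sigma\times\Sigma. \tag{4}$$

In particular, $\Sigma'-\Sigma'+\Sigma'-\Sigma'$ is a neighborhood of $0$ for every open $\Sigma'\subset\Sigma$.

Call $p$ and $s$ *incident* if $p-s\in\Sigma$. A *block* is a pair of open sets $(P,S)$ containing an incident pair, with $P-S$ relatively compact in the graph neighborhood. Some block has finite sign-rank. Fix one whose sign-rank $k$ is least. All its sub-blocks then have sign-rank $k$.

By the consequence of (4), each component of the incidence graph that contains an edge is a pair of open sets. We may therefore assume that the incidence graph on $(P,S)$ is connected. For an open set on either side, $N(\cdot)$ denotes the open set of its neighbors on the other side.

By perturbation, every sub-block contains a *test*. This is a finite collection of open sets $P_i,S_j$ such that $y$ is a nonzero constant on each $P_i\times S_j$ and the resulting matrix has sign-rank $k$. No matrix of smaller rank, over any ordered field, has these signs.

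*Lemma 1:* Let $(P',S')$ be a sub-block and let $Y$ be dense in $S'$. There is no kernel $B$ of rank less than $k$, over an ordered field, such that for each $s\in Y$ we have $y(p,s)B(p,s)>0$ for comeager many $p\in P'$. The same holds with the two sides exchanged.

*Proof:* In a test, choose $s_j\in Y\cap S_j$. Then choose $p_i\in P_i$ in the intersection of the corresponding comeager sets. □

A *representation* over a real closed field $\mathbb K$ is a pair of normalized maps $u:P\to\mathbb K^k$ and $v:S\to\mathbb K^k$ with two properties:

- The kernel $A=\langle u,v\rangle$ satisfies $yA\ge0$.
- For each $f\ne0$, the zero sets of $\langle u,f\rangle$ and $\langle v,f\rangle$ are nowhere dense.

Representations exist. The compactness theorem of first-order logic gives a solution of (1) on all of $P\times S$ over some real closed field. Its zero sets are nowhere dense by Lemma 1.

*Lemma 2:* In a representation, for each $f\in\mathbb K^k$ and $t\in\mathbb K$, the sign of $\langle u,f\rangle-t$ is locally constant on a dense open set. The same holds for $v$.

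*Proof:* First let $t=0$ and $f\ne0$. If the claim fails, both strict signs occur densely in some open $P'$. Take a test in $(P',S)$, and choose $p_i^\pm\in P_i$ with opposite signs. A positive combination $u_i$ of $u(p_i^+)$ and $u(p_i^-)$ lies in $f^\perp$. Choose $s_j\in S_j$ with every $A(p_i^\pm,s_j)\ne0$. The matrix $\langle u_i,v(s_j)\rangle$ has the signs of the test and rank less than $k$, a contradiction.

Apply this case to the coordinates of $u$ and to their sums and differences. On a dense open set, some coordinate is then locally constant and equal to $\pm1$. There $\langle u,f\rangle-t$ is locally a linear form in $u$, and the first case applies. □

A change of basis replaces $(u,v)$ by the normalizations of $(Mu,M^{-T}v)$. Let $\mathcal O\subset\mathbb K$ be a convex subring with maximal ideal $\mathfrak m$. Call it *good in a basis* if there is an open $P_1$ such that

$$\{p\in P_1:\langle u(p),f\rangle\in\mathfrak m\}$$

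is meager for every normalized $f$. Call it *good* if this holds in some basis. The field itself is good. Goodness in a given basis passes to larger rings.

*Lemma 3:* There is a representation for which no proper convex subring is good.

*Proof:* We first show that the residues $\bar u,\bar v$ modulo a good ring form a representation. The weak sign condition is inherited. By Lemma 1, the zero sets for $\bar v$ are nowhere dense in $N(P_1)$. For the same reason, those for $\bar u$ are nowhere dense in $N(N(P_1))$, and so on. These open sets exhaust the block because the incidence graph is connected.

Next we find one basis that serves all good rings. A *frame* is a tuple $p_0,\dots,p_k$ such that $u(p_1),\dots,u(p_k)$ are independent and $u(p_0)=\sum x_iu(p_i)$ with all $x_i\ne0$. It determines the basis $x_iu(p_i)$ up to a common factor. Given a good ring and a basis in which it is good, choose $p_1,\dots,p_k,p_0$ successively outside suitable nowhere dense sets. This makes the determinant and all $x_i$ units, so the ring is good in the basis of the frame. The points can be chosen rational.

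Suppose no rational frame serves all good rings. For each rational frame, select a good ring that it does not serve. Every good ring is served by some rational frame, and so contains the ring selected for that frame. By Baire's theorem, one frame serves all the countably many selected rings. It therefore serves every good ring.

Work in this common basis. Let $\mathcal O^*$ be the intersection of the good rings. Its maximal ideal $\mathfrak m^*$ is the union of theirs. Suppose that, for a normalized $f$, we had $\langle u,f\rangle\in\mathfrak m^*$ on a dense subset of an open $P'$. Choose such points $p_i$ in a test of $(P',S)$. The finitely many values lie in the maximal ideal of one good ring. Its residue representation realizes the test with all $\bar u(p_i)$ in a hyperplane, which is impossible.

Thus $\mathcal O^*$ is good. Take its residue representation. A proper good ring there would lift, together with its basis, to a good ring smaller than $\mathcal O^*$. □

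The next lemma turns continuity on a comeager set into continuity on a ball.

*Lemma 4:* Let $\mathbb F$ be an ordered field and let $\Gamma$ be comeager in an open $P'\subset P$. Let $U_p$, $p\in\Gamma$, be a continuous family of nonzero subspaces of $\mathbb F^k$. Suppose that

$$E_s=\sum_{p\in\Gamma\cap(s+\Sigma)}U_p$$

is proper for all $s\in S$. Then there are an open $S'\subset S$, a ball $B\subset P'\cap N(S')$, and a continuous family $F_p$ on all of $B$ with the following properties. First, $U_p\subset F_p$ on $\Gamma\cap B$. Second, $\sum_{p\in B\cap(s+\Sigma)}F_p$ is proper for all $s\in S'$.

*Proof:* Call $s$ *full* if $\{\sigma:s+\sigma\in P'\setminus\Gamma\}$ is meager in $\Sigma$. By (4) and the Kuratowski–Ulam theorem, for *every* $p$ the location $p-\sigma$ is full for comeager many $\sigma$.

Choose $s_0$ maximizing $\dim E_s$, and finitely many points whose subspaces span $E_{s_0}$. Every full $s$ near $s_0$ is incident with points of $\Gamma$ close to these. Hence $E_s$ has the same dimension and is close to $E_{s_0}$. The argument applies at each location of maximal dimension. So $E$ is continuous on the full locations of some open $S'$.

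For $p\in P'\cap N(S')$, let $F_p$ be the intersection of the $E_s$ over all full $s\in S'$ incident with $p$. Choose $p_0$ minimizing its dimension. Finitely many $s_j$ give the intersection at $p_0$, and every nearby $p$ is incident with full locations close to the $s_j$. Thus $F_p$ has the same dimension and is close to $F_{p_0}$. Again the argument applies at each minimizer, so $F$ is continuous on a ball $B$.

The final sum lies in $E_s$ when $s$ is full. Full locations are dense, and spanning $\mathbb F^k$ is an open condition in $s$. Hence the sum is always proper. □

*Lemma 5:* The field in Lemma 3 is archimedean.

*Proof:* Suppose not. Let $d$ be the least integer for which some open $P_0$ has the following property. For each $\epsilon>0$ in $\mathbb K$, every open subset of $P_0$ has an open subset on which $u$ stays within $\epsilon$ of a fixed $d$-dimensional subspace. Then $1\le d\le k$.

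By minimality, after shrinking $P_0$ there is a $c>0$ such that on no open subset does $u$ stay within $c$ of a $(d-1)$-dimensional subspace. We may also assume that one coordinate of $u$ is constant and equal to $\pm1$ on $P_0$.

Suppose $u$ is within $\epsilon\le c/2$ of a $d$-dimensional $U$ on an open $P'\subset P_0$. Then for each $f$,

$$|\langle u,f\rangle|\ge\tfrac c2|\pi_Uf|-\epsilon|f|\quad\text{on a dense open subset of }P'. \tag{5}$$

Otherwise Lemma 2 gives the opposite inequality on an open set, and there $u$ is within $c$ of $U\cap f^\perp$.

*Case 1: $d<k$.* In each ball of a countable base of $P_0$, choose $k$ points whose vectors have nonzero determinant. These determinants include arbitrarily small elements of $\mathbb K$. Hence there is a positive sequence $\epsilon_n\to0$. Let $\hat{\mathbb K}$ be the Cauchy completion.

Let $\Gamma$ be the comeager set of $p\in P_0$ that have, for every $n$, a neighborhood on which $u$ is within $\epsilon_n$ of a $d$-dimensional subspace. Suppose $U$ and $U'$ approximate $u$ within $\epsilon$ on overlapping open sets. Applying (5) to vectors orthogonal to each gives $\|\pi_U-\pi_{U'}\|\le8\epsilon/c$. So the approximating subspaces converge to a continuous family $U_p\subset\hat{\mathbb K}^k$ on $\Gamma$, with $u(p)\in U_p$.

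We verify the hypothesis of Lemma 4. Suppose $U_{p_1},\dots,U_{p_m}$ span and all $p_i$ are incident with one location. Then $\sum\pi_{U_{p_i}}$ is invertible. Hence there is a $0<\delta\le1$ in $\mathbb K$ such that $\max_i|\pi_{U_i}f|\ge\delta|f|$ for all $f$, whenever each $U_i$ is close enough to $U_{p_i}$. Choose neighborhoods $P_i$ of $p_i$ on which $u$ is within $\epsilon<c\delta/4$ of such $U_i$.

For some $i$, the set of $s\in\bigcap_jN(P_j)$ with $|\pi_{U_i}v(s)|\ge\delta|v(s)|$ is somewhere dense. For these $s$, (5) gives $|A(p,s)|>\epsilon|v(s)|$ on a dense open subset of $P_i$. Replacing $u$ by $\pi_{U_i}u$ preserves these signs, contrary to Lemma 1.

Lemma 4 now gives a continuous family of proper subspaces $F_p$ on a real ball. A nonarchimedean ordered field is totally disconnected, so $F$ is constant. Any $k$ of the vectors $u(p)$ on a somewhere dense set are then dependent. This contradicts the definition of a representation.

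*Case 2: $d=k$.* Here (5) gives $|\langle u,f\rangle|\ge c|f|/2$ on a dense open subset of $P_0$. Consequently $v$ cannot stay within $c/(4k)$ of a hyperplane on an open subset of $N(P_0)$, since projecting it would violate Lemma 1.

Choose a positive infinitesimal $\gamma<(c/4k)^k$. By successive choice, every open subset of $P_0$ or $N(P_0)$ contains $k$ points whose vectors have determinant at least $\gamma$ in absolute value. Put

$$\nu(a)=\sup\{q\in\mathbb Q:|a|\le\gamma^q\},\qquad\mathcal O=\{\nu\ge0\}.$$

This is a proper convex subring, with maximal ideal $\{\nu>0\}$. We show that it is good.

Fix a rational $\eta>0$ and let $H=\gamma^{-\eta}$, which exceeds every integer. Write $a\approx b$ if $H^{-C}b\le a\le H^Cb$, with $C$ depending only on $k$.

Given an open subset of $P_0$, let $n$ be the largest integer such that all determinants are at most $H^{-n}$ in absolute value on some open subset $P'$ of it. Choose $p_1,\dots,p_k\in P'$ with determinant exceeding $H^{-n-1}$ in absolute value. Let $x(p)$ be the coordinates of $u(p)$ in the basis $u(p_i)$.

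By Cramer's rule, the entries of $x$ are at most $H$ in absolute value on $P'$. By the choice of $n$, every open subset of $P'$ contains $k$ points whose $x$-determinant is at least $H^{-1}$ in absolute value. Inverting that matrix and using Lemma 2 gives, for every $w$,

$$|\langle x(p),w\rangle|\approx|w|\quad\text{on a dense open subset of }P'. \tag{6}$$

Call such a $P'$ *steady*. Define steady subsets $S'$ of $N(P_0)$ in the same way, with basis $v(s_j)$ and coordinates $z(s)$.

On a block formed by two steady sets, $A=x^TMz$ with $M=(A(p_i,s_j))$. Apply (6) on both sides. For densely many $s$, we get $|A(p,s)|\approx\|M\|$ on a dense open set of $p$. Deleting the least singular value $\tau$ of $M$ changes $A$ by at most $kH^2\tau$. Lemma 1 therefore forces $\tau\approx\|M\|$. For $f=\sum w_jv(s_j)$ it follows that

$$|\langle u,f\rangle|=|x^TMw|\approx\|M\|\,|w|$$

on a dense open subset of $P'$. Divide this by the same estimate for the constant coordinate of $u$. The factor $\|M\|$ cancels, and the remaining quotient depends only on $f$ and $S'$.

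Fix a normalized $f$ and put $\theta=\nu(\langle u,f\rangle)$. It lies in $[0,1]$ on a dense open subset of $P_0$. We have shown that, for each steady $S'$, $\theta$ varies by at most $2C\eta$ on a dense open subset of $P_0\cap N(S')$.

By (4), there are open $P_a,P_b\subset P_0$ such that each pair in $P_a\times P_b$ has a common neighbor. Given open subsets of $P_a$ and $P_b$, we can take a steady $S'$ among their common neighbors, with $\eta$ arbitrarily small. So it is impossible that $\theta\ge q$ on one of these subsets and $\theta\le q'<q$ on the other.

Let $m_a$ be the infimum of the $q$ such that $\theta\le q$ on some open subset of $P_a$. Let $M_a$ be the supremum of the $q$ such that $\theta\ge q$ on some open subset. Define $m_b,M_b$ likewise. Lemma 2 gives $m_a\le\theta\le M_a$ on a comeager subset of $P_a$, and similarly for $b$. The previous paragraph gives $M_a\le m_b$ and $M_b\le m_a$. All four numbers are therefore equal.

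Thus, for every $f$, $\nu(\langle u,f\rangle)$ has a constant value $\nu_*(f)$ on a comeager subset of $P_a$. Choose $f_1,\dots,f_l$ lifting a basis of

$$\{\nu_*\ge0\}/\{\nu_*>0\}$$

over the residue field. These lifts are independent over $\mathbb K$, so $l\le k$.

Rescale each $v(s)$ positively so that $\nu_*(v(s))=0$, and expand its class in this basis. Pairing the coefficients with the residues of $\langle u,f_i\rangle$ gives a kernel of rank at most $l$. For each $s$ it has the correct sign for comeager many $p\in P_a$. Lemma 1 gives $l=k$.

Every combination of the $f_i$ with normalized coefficient vector has $\nu_*=0$. So $\mathcal O$ is good in the coordinates $\langle u,f_i\rangle$, contrary to Lemma 3. □

We may now regard $\mathbb K$ as a subfield of $\mathbb R$. By Lemma 2 with rational thresholds, $u$ is continuous at each point of a comeager set $\Gamma$. If $p\in\Gamma$ is incident with $s$, both labels occur arbitrarily near $p$, so $A(p,s)=0$. Lemma 4 therefore applies to $U_p=\mathbb Ru(p)$.

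A *pair* on a sub-block consists of continuous families $F_p,E_s\subset\mathbb R^k$ such that:

- $E_s$ is proper;
- $F_p\subset E_s$ whenever $p$ and $s$ are incident;
- the $F_p$ over any open set span $\mathbb R^k$.

A pair exists. Take $F$ from Lemma 4, and take for $E_s$ the sum in its conclusion, on the open set where that sum has maximal dimension.

Choose a pair with $\dim E-\dim F$ least. Discard points without neighbors and rename its block $(P,S)$. For all balls $B\subset P$ and $B'\subset S$,

$$E_s=\sum_{p\in B\cap(s+\Sigma)}F_p,\qquad F_p^\perp=\sum_{s\in B'\cap(p-\Sigma)}E_s^\perp \tag{7}$$

on dense open subsets of $N(B)$ and $N(B')$, respectively. Indeed, the dimension of each sum is lower semicontinuous, so each sum is locally a continuous family on a dense open set. A strict inclusion there would give a pair with a smaller difference of dimensions. Property (7) persists on sub-blocks.

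We need one elementary fact about osculating spaces. Let $M(t)$ be a nowhere zero $C^k$ matrix with $k$ rows, whose derivatives may depend continuously on further parameters. Let $O_j$ be the span of the columns of its $t$-derivatives of order at most $j$. On a dense open set, the dimensions of $O_0,\dots,O_k$ are locally constant. Two consecutive spaces then coincide, and a $C^1$ family of subspaces closed under differentiation is locally constant. Hence

$$O_k\text{ is locally independent of }t\text{ on a dense open set.} \tag{8}$$

*Lemma 6:* On some sub-block, $\pi_E$, $\pi_F$ and the relevant part of $\Sigma$ are of class $C^{9k}$.

*Proof:* Let $\omega$ be the image of $\psi(x')dx'$ on the graph $\Sigma$. Here $\psi\ge0$ is smooth, compactly supported, and positive over $\Sigma\cap(P-S)$. Then $|\hat\omega(\xi)|\le C|\xi|^{-1/2}$. When $|\xi_r|$ is comparable to $|\xi|$, this is van der Corput's second derivative estimate [22, Ch. VIII]. Otherwise it follows from one integration by parts. So convolution with $\omega$, or with its reflection, maps the Sobolev space $H^t$ into $H^{t+1/2}$.

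Suppose $\pi_F\in H^t_{\rm loc}$ on a dense open set, which is true for $t=0$. Take a ball $B$ with closure in this set, and a smooth $\chi\ge0$ that is positive exactly on $B$. The matrix

$$Q(s)=\int(\chi\pi_F)(s+\sigma)\,\omega(d\sigma)$$

is continuous and belongs to $H^{t+1/2}$. Its range is the first sum in (7). Where this sum equals $E_s$, the projection $\pi_E$ is a spectral projection of $Q$, and so is locally a smooth function of $Q$.

Composition with a smooth map preserves $H^t_{\rm loc}\cap C^0$ for $t>0$ [19, Ch. 5]. Thus $\pi_E\in H^{t+1/2}_{\rm loc}$ on a dense open subset of $N(B)$. Varying $B$, this holds on a dense open subset of $S$. The second identity in (7) gives the same gain from $\pi_E$ to $\pi_F$. By iteration and Sobolev embedding, both are $C^{10k}$ on dense open sets.

By (8) and the spanning property, the columns of the derivatives of $\pi_F$ of order at most $k$ span $\mathbb R^k$ on a dense open set. Choose an incident pair $(p,s)$ within all these sets, and choose $0\ne f\perp E_s$. The map $x\mapsto\pi_F(s+x)f$ vanishes on a small piece of $\Sigma$ about $p-s$. Since $\pi_F$ is symmetric, some derivative of order at most $k$ does not.

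Let $j$ be the least order at which some derivative is not identically zero on this piece. A component of a derivative of order $j-1$ then vanishes on the piece and has nonzero gradient at one of its points. Near that point, $\Sigma$ is a regular level set of a $C^{9k}$ function. Shrink the block accordingly. □

Write $j^m\pi$ for the vector of all derivatives of $\pi$ of order at most $m$, and put $J=j^{4k}\pi_F$.

*Lemma 7:* Near some point $p_0$ of the block that has a neighbor, $J$ is real-analytic. For all small $h$ it satisfies

$$J(p+h)=R_h(J(p)), \tag{9}$$

where the $R_h$ are rational maps of bounded degree whose denominators do not vanish at $J(p)$.

*Proof:* Apply (8) to $\sigma\mapsto\pi_F(s+\sigma)$, with parameter $s$. On a dense open set of incident pairs, $O_k$ has locally constant dimension, lies in $E_s$, and contains $F_{s+\sigma'}$ for all nearby $\sigma'$. By (7), applied to a small ball, $O_k=E_s$ there.

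Choose derivative columns that form a basis matrix $T$. Locally, $\pi_E=T(T^TT)^{-1}T^T$. By the chain rule, $T$ is linear in $j^k\pi_F(s+\sigma)$, with coefficients depending only on $\sigma$. The same argument applies to $I-\pi_E$. Near some incident pair $(p_0,s_0)$ we therefore have

$$\pi_E(p-\sigma)=\Psi_\sigma\big(j^k\pi_F(p)\big),\qquad \pi_F(s+\sigma)=\Psi'_\sigma\big(j^k\pi_E(s)\big). \tag{10}$$

These maps are rational, with nonvanishing denominators and with coefficients of class $C^{8k}$ in $\sigma$.

Choose $\sigma_1,\sigma_2$ close to $p_0-s_0$ with different normals. By the implicit function theorem, each small $h$ can be written as

$$h=-\sigma_1+\sigma_2-\sigma_2(h)+\sigma_1(h),$$

where $\sigma_i(h)\in\Sigma$ is $C^{9k}$ and $\sigma_i(0)=\sigma_i$. Apply (10) along these four steps, differentiating each identity with its $\sigma$ held fixed. This expresses $\pi_F(p+h)$ rationally in $J(p)$, with coefficients of class $C^{8k}$ in $h$.

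Now differentiate with respect to $h$, up to $4k$ times. This introduces no new derivatives at $p$, and yields (9). One more derivative at $h=0$ gives $\partial_iJ=V_i(J)$, with $V_i$ rational and regular at $J(p_0)$. Thus $J$ is obtained by composing flows of analytic vector fields, and is analytic. □

Weil's theorem [23] states the following. Let an irreducible variety $X$ carry an associative rational law $\Phi$. Suppose that $(x,x')\mapsto(x,\Phi(x,x'))$ and $(x,x')\mapsto(\Phi(x,x'),x')$ are birational. Then $X$ is birational to a connected algebraic group, with $\Phi$ corresponding to the group law.

*Lemma 8:* Put the origin at $p_0$. There are a connected commutative complex algebraic group $G$ and a holomorphic homomorphism $\lambda:\mathbb C^r\to G$ with Zariski dense image, such that each entry of $J$ is a rational function on $G$ composed with $\lambda$.

*Proof:* Extend $J$ holomorphically to a small ball, and let $X$ be the Zariski closure of its image. It is irreducible, with function field $\mathbb C(J)$. Let $w_1,\dots,w_m$ be a basis of the space of polynomials in $J$ of degree at most the bound in (9).

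Fix an entry $f$ of $J$. For each small real $h$, (9) shows that the $2m$ functions $w_i(p)$ and $f(p+h)w_i(p)$ are linearly dependent. Regard them as the columns of a matrix with rows indexed by small real $p$. By (9) with $p$ and $h$ exchanged, every entry lies in the field $\mathbb C(J(h))$. All maximal minors vanish, so the matrix has a nonzero null vector $(a,b)$ over this field. Independence of the $w_i$ gives $b\ne0$, and

$$f(p+h)=-\frac{\sum a_i(h)w_i(p)}{\sum b_i(h)w_i(p)}.$$

Hence $J(p+h)=\Phi(J(p),J(h))$ for a dominant rational map $\Phi:X\times X\dashrightarrow X$.

By Zariski density, $\Phi$ is commutative and associative. For generic small real $p$, the map $\Phi(J(p),\cdot)$ is $R_p$, whose inverse on $X$ is $R_{-p}$. The two maps in Weil's theorem thus have degree one on a Zariski dense set of fibers, so they are birational. We obtain $G$ and a birational map $\beta:X\dashrightarrow G$.

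The map $\lambda=\beta\circ J$ is defined on a dense open set and satisfies $\lambda(p+h)=\lambda(p)+\lambda(h)$ wherever all terms are defined. Fixing $p$, this identity extends $\lambda$ holomorphically across $0$. The result is a local homomorphism, so it extends to $\mathbb C^r$ through the exponential map of $G$. Its image is Zariski dense by construction. □

*Proof of Theorem 1:* We begin with the converse assertion. In the setting of Lemma 8, take $s_0$ incident with $p_0$, and take $0\ne f\perp E_{s_0}$. By the spanning property, some entry of $\pi_Ff$ is not identically zero. This entry vanishes on $s_0+\Sigma$ near $p_0$, and has the form $\phi\circ\lambda$.

Let $Z\subsetneq G$ consist of the zeros of $\phi$ and the points where it is not regular. Then $\lambda$ maps this boundary piece into $Z$. On an affine neighborhood of $\lambda(p_0)$, take a nonzero regular function vanishing on $Z$. Its composition with $\lambda$ is nonzero, so its real or imaginary part is a nonzero abelian function vanishing on the piece.

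By analyticity, some derivative of this function does not vanish identically on the piece. As at the end of Lemma 6, a suitable derivative vanishes on the piece and has nonzero gradient at one of its points. After translating by $-s_0$ and adjusting the sign, this is an abelian point. The graph neighborhood was arbitrarily small, so the assertion follows.

Now let $x$ be an abelian point, with defining function (2). The function $\phi(g-g')$ is regular at $(\lambda(x),0)$. On a product of affine neighborhoods it equals $a/b$, where $a$ and $b$ are finite sums of products of regular functions and $b(\lambda(x),0)\ne0$. For $(p,s)$ near $(x,0)$, the real kernel

$$\operatorname{Re}(a\bar b)\big(\lambda(p),\lambda(s)\big) \tag{11}$$

has finite rank, bounded analytic factors, and the sign of $h(p-s)$. Thus $x$ is linearizable. □

*Proof of Theorem 2:* If $D(K)<\infty$, every boundary point is linearizable, and a) follows from Theorem 1.

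For b), let $Q_i=\delta(i+[0,1)^r)$ for $i\in\mathbb Z^r$. By compactness of $\partial K$, for small $\delta$ the labels on each $Q_i\times Q_0$ are either constant or given by a kernel (11). Translation gives kernels on all $Q_i\times Q_j$. There is an integer $M$ such that the label is $-1$ whenever $\|i-j\|_\infty>M$.

Use one group of coordinates for each pair $(a,b)$ of residues in $(\mathbb Z/(2M+1))^r$. For $p\in Q_i$, set this group to zero unless $i\equiv a$. If $i\equiv a$, place there the $p$-factors of the kernel on $Q_i\times Q_j$, where $j$ is the unique index with $j\equiv b$ and $\|i-j\|_\infty\le M$. Define the weights symmetrically.

The resulting inner product is bounded, and has the correct sign when $\|i-j\|_\infty\le M$. Subtract a large multiple of

$$\sum_{l=1}^r\ \prod_{|t|\le M}(i_l-j_l-t)^2,$$

where $t$ runs over the integers. This kernel has finite rank. It vanishes when $\|i-j\|_\infty\le M$ and is at least $1$ otherwise. The difference satisfies (1) everywhere. □

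*Proof of Corollary 1:* The boundary of $K$ is a finite union of closed analytic curves. Split it at its finitely many horizontal and vertical tangents, into arcs that are monotone in both coordinates. Take a finite grid that includes the horizontal and vertical lines through the splitting points, and is fine enough that each open cell meets at most one arc. Every open axis-parallel rectangle inside a cell then meets $\partial K$ in a connected set.

Fix a finite sample and finitely many unions. Perturb the locations so that no two translates in a union share a boundary component. Two translated boundaries then meet in finitely many points. This number is bounded in terms of $K$, because the fibers of a compact subanalytic family have boundedly many components [4].

For each union, superimpose its $n$ translated grids and add a vertical line through every intersection of boundaries. This uses $O(n^2)$ vertical lines and $O(n)$ horizontal lines. Perturb the sample off these lines.

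Within one cell, each translate contributes at most one connected boundary arc. That arc is either wholly on the boundary of the union or wholly in its interior. Let $u,v$ be the maps from Theorem 2b), with values in $\mathbb R^k$. Multiply the functions $\langle u(p),v(s_i)\rangle$ over the translates whose arcs lie on the boundary of the union. This product changes sign across exactly the same arcs as the label. Up to an overall sign, it therefore gives the label throughout the cell.

These products are polynomials of degree at most $n$ in $u$, so they lie in a space of dimension at most $\binom{n+k}{k}$. Applying (3) in both coordinates gives $O(n^3)\binom{n+k}{k}$ features. □
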